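# Solving the optimal recovery problem on Hölder classes: smoothness between one and two, and large smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exact minimax constants and optimal kernels for Hölder classes are determined by an optimal recovery problem whose solution has been known only for smoothness $\beta\le1$ and $\beta=2$. We solve the problem for all $1<\beta<2$, in terms of the unique root of one scalar equation. We also find the constant and the solution asymptotically, in closed form, as $\beta\to\infty$.

## 1. Introduction

Suppose that we observe

$$y_i=f(i/n)+\xi_i,\qquad i=1,\dots,n, \tag{1}$$

where the $\xi_i$ are independent $N(0,\sigma^2)$ errors and $f$ lies in the Hölder class

$$\Sigma(\beta,L)=\{f:\ |f^{(m)}(t)-f^{(m)}(s)|\le L|t-s|^\alpha\},\qquad \beta=m+\alpha,\quad 0<\alpha\le1, \tag{2}$$

with $m$ an integer. Korostelev (1993) for $\beta\le1$, and Donoho (1994) for $\beta>1$ in the white noise version of (1), proved that

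$$\inf_{\tilde f}\sup_{f\in\Sigma(\beta,L)}E_f\|\tilde f-f\|_\infty^2\sim\Big(\frac{2\sigma^2L^{1/\beta}}{(2\beta+1)N_\beta}\cdot\frac{\log n}{n}\Big)^{2\beta/(2\beta+1)}. \tag{3}$$

Here $N_\beta=\|x_\beta\|^2$, $\|\cdot\|$ is the norm of $L_2(\mathbb R)$, and $x_\beta$ solves the optimal recovery problem

$$\|x\|\to\inf,\qquad x(0)=1,\qquad x\in\Sigma(\beta,1). \tag{4}$$

The optimal kernel is $K_\beta=x_\beta/\int x_\beta$.

Two solutions of (4) are available:

(a) for $\beta\le1$, $x_\beta(t)=(1-|t|^\beta)_+$;

(b) for $\beta=2$, $x_2$ is the spline with infinitely many knots found by Fuller (1960); see also Zhao (1997), and Gao (2017) for the half-line.

For other $\beta$ the support of $x_\beta$ is compact (Leonov (1997)), and Leonov (1999), Theorem 1, proved that

$$\int x_\beta^2(t)\,dt=\frac{2\beta}{2\beta+1}\int x_\beta(t)\,dt\qquad\text{for all }\beta>0. \tag{5}$$

The function itself and the constant in (3) have remained undetermined; see Gaïffas (2007), and Brutsche and Riepl (2026).

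This paper has two results. Theorem 1 fills the gap between (a) and (b). For $1<\beta<2$ the solution equals $1-2^{\beta-2}|t|^\beta/\beta$ on an interval around the origin, and continues with rescaled copies of a single arc. The arc is given by an explicit system of differential equations with one parameter, which is the unique root of a scalar equation. The constant $N_\beta$ is an elementary function of $\beta$ and of one number read off this arc.

Theorem 2 treats large $\beta$, integer or not. It states that

$$N_\beta^{\,\beta}\sim\frac{\pi^{\beta+1}}{e^{3/2}\,c_\alpha\,\beta},\qquad c_\alpha=\frac2\pi\int_0^{\pi/2}(2t)^\alpha\sin t\,dt, \tag{6}$$

and that, after an explicit dilation, $x_\beta$ is asymptotically

$$X_\beta(t)=\frac{\pi\sin\big(t+\vartheta(t/\beta)\big)}{2\beta\sinh(\pi t/2\beta)},\qquad \vartheta(\tau)=\int_0^\tau\Big(\frac{\pi v}2\coth\frac{\pi v}2-1\Big)dv. \tag{7}$$

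We do not obtain an exact solution for any fixed $\beta>2$.

Section 2 introduces the objects from which the solutions are built. Section 3 contains the theorems and their proofs. In Section 4 some standard kernels are compared with the optimal one.

## 2. Preliminaries: optimal kernels and two constructions

For $K\in L_2$ with $\int K=1$ put

$$B_\beta(K)=\sup_{f\in\Sigma(\beta,1)}\Big|\int Kf-f(0)\Big|,\qquad V(K)=\|K\|^2,\qquad D_\beta(K)=B_\beta(K)V^\beta(K).$$

With the best bandwidth, the risk of the kernel estimator is proportional to $D_\beta(K)^{2/(2\beta+1)}$.

The map $f\mapsto f_b=b^\beta f(\cdot/b)$ preserves $\Sigma(\beta,1)$. Testing $K$ on $(x_\beta)_b$ gives $b^\beta\le b^\beta(bN_\beta V(K))^{1/2}+B_\beta(K)$. The choice $b^\beta=(2\beta+1)B_\beta(K)$ yields

$$D_\beta(K)\ge D_\beta^*:=\frac1{2\beta+1}\Big(\frac{2\beta}{2\beta+1}\Big)^{2\beta}N_\beta^{-\beta}. \tag{8}$$

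Equality holds for $K_\beta$ (Leonov (1999), Theorem 1 and Remark 2). Also, $x_\beta$ is the point of least norm in a convex set, so every $x$ admissible in (4) satisfies

$$\|x-x_\beta\|^2\le\|x\|^2-N_\beta. \tag{9}$$

**The arc for $1<\beta\le2$.** Here $\alpha=\beta-1$. Let $S$ be a second antiderivative of the solution. We make the Hölder condition an equality for pairs of points $t_-<t_+$ at which $S$ has the same value $h$. This pairing comes from the Korneichuk–Stechkin lemma (Korneichuk (1991), Chapter 7). Bagdasarov (1998) used it to construct extremal functions for the uniform norm. Continuing an arc by self-similarity is Fuller's idea.

For a parameter $\gamma\ge0$ consider the following system in the variable $h>0$:

$$\dot t_\pm=\frac1{p_\pm},\quad \dot p_\pm=\frac{u_\pm}{p_\pm},\quad \dot u_\pm=\frac{v_\pm}{p_\pm},\quad \dot v_\pm=\frac{\alpha w^{\alpha-1}}{p_\pm},\qquad w=t_+-t_-. \tag{10}$$

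We require $p_-<0<p_+$, and $(t_\pm,p_\pm,u_\pm,v_\pm)\to(0,0,1,-\gamma)$ as $h\downarrow0$. Lemma 1 shows that this defines a unique maximal solution. Differentiation gives

$$v_+-v_-=w^\alpha,\qquad p_\pm v_\pm-\frac{u_\pm^2}2=H(h):=-\frac12+\int_0^h\alpha w^{\alpha-1}. \tag{11}$$

Let $\Gamma$ be the set of $\gamma$ for which the increasing function $H$ has a zero $h_\gamma$. For $\gamma\in\Gamma$ define, with all functions evaluated at $h_\gamma$,

$$\ell=w,\qquad\lambda=(-p_+/p_-)^{1/(\beta+1)},\qquad F(\gamma)=u_++\lambda^\beta u_-. \tag{12}$$

Our scalar equation is $F(\gamma)=0$.

**The frequency profile for large $\beta$.** Write $\hat f(\omega)=\int f(t)e^{-i\omega t}dt$ and $g^\vee(\tau)=\int g(s)e^{is\tau}ds$. Put

$$U(\zeta)=\frac\pi e\exp\Big\{i\int_0^\zeta\Big(\frac{\pi v}2\tanh\frac{\pi v}2-1\Big)dv\Big\}, \tag{13}$$

$$k(s)=\frac1{2\pi}\int_{\operatorname{Im}\zeta=1/2}U(\zeta)e^{-s(1+i\zeta)}d\zeta,\qquad \mu(s)=e^{-s}(1-k(s)). \tag{14}$$

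The motivation is as follows. The Fourier transform of a good kernel falls from 1 to 0 in a band of width of order $1/\beta$, with some profile $k$. The envelopes of the $m$-th derivative and of the bias functional are then $(e^sk)^\vee$ and $\mu^\vee$. Up to sign, they are the values of one meromorphic function on the two sides of a strip. Optimality suggests that the first has constant modulus and that both have the same argument, as in the duality theory of Rogosinski and Shapiro (1953). These conditions are linear in the logarithm, and (13) solves them.

## 3. Main results

### The case $1<\beta\le2$

We first need five lemmas. In this part $c,C$ denote positive constants depending only on $\beta$.

**Lemma 1.** *System (10) has a unique maximal solution, which depends continuously on $\gamma$.*

**Proof.** Use the variable $\rho=\sqrt{2h}$. Since $d(p_\pm^2)/dh=2u_\pm$, near zero the system is equivalent to $p_\pm=\pm\rho A_\pm^{1/2}$ together with

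$$A_\pm(\rho)=2\int_0^1u_\pm(\rho s)\,s\,ds,\qquad t_\pm=\pm\int_0^\rho A_\pm^{-1/2},$$

$$v_\pm=-\gamma+\int_0^\rho\alpha w^{\alpha-1}dt_\pm,\qquad u_\pm=1+\int_0^\rho v_\pm\,dt_\pm .$$

Read in this order, the formulas define a map on pairs of continuous functions on $[0,\delta]$ with $|u_\pm-1|\le1/2$. The functions $A_\pm^{-1/2}$ and $w/\rho$ lie between positive constants and are Lipschitz in $u_\pm$ for the uniform norm. Since $\rho^{\alpha-1}$ is integrable, $v_\pm$ are bounded and Lipschitz in $u_\pm$. The last integration contributes a factor $\delta$.

For small $\delta$ the map is therefore a contraction of this set into itself, uniformly for bounded $\gamma$. Afterwards (10) is a smooth system in the region $\Omega=\{p_-<0<p_+,\ w>0\}$. □

As $t_+$ increases and $t_-$ decreases, we can define $S$ and $\phi$ by $S(t_\pm(h))=h$ and $\phi(t_\pm(h))=u_\pm(h)$. At the points $t_\pm(h)$ we have

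$$S'=p_\pm,\qquad S''=\phi,\qquad\phi'=v_\pm,\qquad\phi''=\alpha w^{\alpha-1}.$$

So $\phi$ is a strictly convex $C^1$ function with $\phi(0)=1$ and $\phi'(0)=-\gamma$. In particular, $v_-<0$ and $u_->1$.

**Lemma 2.** *We have $|\phi'(t)-\phi'(s)|\le|t-s|^\alpha$.*

**Proof.** The set $\{t:w(S(t))\le w(h)\}=[t_-(h),t_+(h)]$ has length $w(h)$. Hence $\phi''$ is equimeasurable with the non-increasing function $\alpha w^{\alpha-1}$ of the variable $w$. Its integral over a set of measure $d$ is thus at most $d^\alpha$. □

**Lemma 3.** *The function $F$ has a zero in $\Gamma$. At every zero, $0<\lambda<1$ and*

$$(p_+,u_+,v_+)=-(\lambda^{\beta+1}p_-,\ \lambda^\beta u_-,\ \lambda^\alpha v_-)\quad\text{at }h=h_\gamma. \tag{15}$$

**Proof.** Since $H'>0$, Lemma 1 shows that $\Gamma$ is open in $[0,\infty)$ and that $h_\gamma$ and $F$ are continuous on it. For $\gamma=0$ the solution is $\phi(t)=1+2^{\alpha-1}|t|^\beta/\beta$, and $H\to\infty$. So $0\in\Gamma$ and $F(0)>0$. Below, functions without an argument are evaluated at $h_\gamma$.

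*Step 1: bounds valid on $\Gamma$.* By (11), $\alpha\ell^{\alpha-1}h_\gamma\le1/2$, and one of $|v_\pm|$ is at least $\ell^\alpha/2$. By Lemma 2, $|S'''|\ge\ell^\alpha/4$ on a subinterval of $[t_-,t_+]$ of length $4^{-1/\alpha}\ell$. Since $0\le S\le h_\gamma$, a third difference of $S$ on this subinterval gives $h_\gamma\ge c\ell^{3+\alpha}$. Thus $\ell\le C$ and $h_\gamma\le C$.

Next, $v_+=u_+^2/(2p_+)\ge0>v_-$, so $|\phi'|\le\ell^\alpha$ on $[t_-,t_+]$. Hence $\gamma\le C$, and all variables in (10) are bounded by $C$ for $h\le h_\gamma$. Finally, $|p_-v_-|=u_-^2/2\ge1/2$ gives $|p_-|\ge c$.

*Step 2: a compactness property.* By the proof of Lemma 1, we can fix $h_0>0$ such that for all $\gamma\le C$ the solution exists on $(0,h_0]$ and $H(h_0)<0$. We claim that if $F(\gamma)\ge0$, then on $[h_0,h_\gamma]$ the solution stays in a compact subset of $\Omega$ independent of $\gamma$. Since $w$ and $|p_-|$ increase, only a lower bound for $p_+(h)$ is needed.

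At a zero of $\phi$ in $(0,t_+]$ with $\phi'>0$, (11) would give $H>0$, which is impossible. So either $\phi\ge0$ on $[0,t_+]$, or $\phi$ changes sign exactly once and $u_+<0$. In the first case $p_+(h)$ increases, and the claim holds.

In the second case $p_+(h)$ increases and then decreases, so it suffices to bound its final value. From $F\ge0$, (11) and Step 1,

$$|u_+|\le Cp_+^{\beta/(\beta+1)},\qquad v_+=\frac{u_+^2}{2p_+}\le Cp_+^{\alpha/(\beta+1)}.$$

Convexity gives $\phi(t)\ge1-\gamma t$ and $\phi(t)\ge u_+-v_+\ell$ on $[0,t_+]$. In particular $t_+>1/\gamma$, and

$$p_+=\int_0^{t_+}\phi\ \ge\ \frac1{2\gamma}-\ell\,(|u_+|+v_+\ell).$$

These inequalities force $p_+\ge c$, which proves the claim.

*Step 3: existence.* Let $[0,\gamma^*)$ be the component of $\Gamma$ containing 0. It is bounded by Step 1. If $F$ had no zero, it would be positive on this component. Take $\gamma_j\uparrow\gamma^*$ with $h_{\gamma_j}\to\bar h$. By Step 2 and continuous dependence, the solution for $\gamma^*$ extends past $\bar h$, and $H(\bar h)=0$. So $\gamma^*\in\Gamma$, a contradiction.

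At a zero of $F$, the first two relations in (15) hold by (12). The third follows from $v_\pm=u_\pm^2/(2p_\pm)$. Since $u_+<0$, convexity gives $u_+(h)\le1<u_-(h)$ for $0<h\le h_\gamma$. Hence $p_+^2=2\int u_+\,dh<2\int u_-\,dh=p_-^2$, that is, $\lambda<1$. □

**Lemma 4.** *Let $s_0<s_1<\dots\uparrow s_\infty<\infty$. Let $y$ be continuous on $[s_0,\infty)$ and vanish on $[s_\infty,\infty)$. Suppose that on each $[s_j,s_{j+1}]$ it is monotone and belongs to $\Sigma(\alpha,1)$. Suppose also that the numbers $y(s_j)$ alternate in sign and do not increase in modulus. Then $y\in\Sigma(\alpha,1)$ on $[s_0,\infty)$.*

**Proof.** By continuity and a change of sign, it suffices to consider $s<t<s_\infty$ with $y(s)<y(t)$. Shrinking $[s,t]$ without changing these two values, we may assume that $y(s)<y<y(t)$ on $(s,t)$.

No $s_j$ with $y(s_j)>0$ lies in $(s,t)$, because it would satisfy $y(s_j)\ge y(t)$. If an $s_j$ with $y(s_j)<0$ lay in $(s,t)$, we would therefore have $s\ge s_{j-1}$ and $y(s_j)\le y(s)$, which is also impossible. So $[s,t]$ lies in a single interval $[s_j,s_{j+1}]$. □

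Fix a zero of $F$. Define $z$ on $[0,\infty)$ by

$$z(t)=\phi(t_-(h_\gamma)+t)\quad(0\le t\le\ell),\qquad z(\ell+\lambda t)=-\lambda^\beta z(t), \tag{16}$$

and $z(t)=0$ for $t\ge\ell/(1-\lambda)$. Put $\kappa=z(0)\,|z'(0)|^{-\beta/\alpha}$.

**Lemma 5.** *The function $z$ belongs to $\Sigma(\beta,1)$ on $[0,\infty)$, and every $f$ in this class satisfies*

$$\int_0^\infty z\,(f-z)\ge\big(f(0)-z(0)\big)\int_0^\infty z,\qquad\text{where}\quad\int_0^\infty z=\frac{z(0)^2}{2|z'(0)|}. \tag{17}$$

*The same holds for each $z_b=b^\beta z(\cdot/b)$, and $\kappa$ is unchanged by this scaling.*

**Proof.** By (15), $z\in C^1$. Lemmas 2 and 4, with $s_j=\ell(1-\lambda^j)/(1-\lambda)$, give $z\in\Sigma(\beta,1)$.

Let $P(t)=S'(t_-(h_\gamma)+t)$ on $[0,\ell]$. Extend it by $P(\ell+\lambda t)=-\lambda^{\beta+1}P(t)$, and by zero beyond $s_\infty$. By (15), $P$ is continuous, and $P'=z$. Hence $\int z=-p_-(h_\gamma)$, and (11) gives the second formula in (17).

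For $g=f-z$, integration by parts gives $\int zg=g(0)\int z-\int Pg'$. Put $\tau_\pm(h)=t_\pm(h)-t_-(h_\gamma)$. Substituting $h=S$ on each branch, we get

$$\int_0^\ell Pg'=\int_0^{h_\gamma}\big[g'(\tau_+)-g'(\tau_-)\big]dh=\int_0^{h_\gamma}\big[f'(\tau_+)-f'(\tau_-)-w^\alpha\big]dh\le0 .$$

Applied to $(-\lambda^\beta)^{-j}f(s_j+\lambda^jt)\in\Sigma(\beta,1)$, this inequality shows that $\int_{s_j}^{s_{j+1}}Pg'\le0$ for every $j$. Summation proves (17). The last assertion follows by a change of variables. □

**Theorem 1.** *Let $1<\beta\le2$. The equation $F(\gamma)=0$ has exactly one root in $\Gamma$. Let $z$ and $\kappa$ correspond to this root, and put*

$$\varepsilon=2^{1-1/\alpha}\beta\kappa,\qquad a=\Big(\frac{2^{2-\beta}\beta}{1+\varepsilon}\Big)^{1/\beta},\qquad b=\Big(\frac{\varepsilon}{(1+\varepsilon)z(0)}\Big)^{1/\beta}.$$

*Then*

$$x_\beta(t)=\begin{cases}1-2^{\beta-2}|t|^\beta/\beta,&|t|\le a,\\[2pt] b^\beta z\big((|t|-a)/b\big),&|t|\ge a,\end{cases} \tag{18}$$

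*and $N_\beta=N_\beta^0\,G(\varepsilon)$, where*

$$N_\beta^0=\frac{4\beta^2\,(2^{2-\beta}\beta)^{1/\beta}}{(\beta+1)(2\beta+1)},\qquad G(\varepsilon)=\frac{1+\frac{\beta+1}\beta\varepsilon+\frac{\beta+1}{2\beta^2}\varepsilon^2}{(1+\varepsilon)^{1+1/\beta}}. \tag{19}$$

**Proof.** Take any root, and let $x$ be the right-hand side of (18). The central piece satisfies

$$x(a)=\frac{\varepsilon}{1+\varepsilon}=\kappa|x'(a)|^{\beta/\alpha},\qquad x'(a)=-\frac{\beta}{(1+\varepsilon)a}.$$

Since $z_b(0)=x(a)$ and $z_b(0)=\kappa|z_b'(0)|^{\beta/\alpha}$, the two pieces join with a continuous derivative.

On $[-a,a]$ we have $x'(t)=-\frac12|2t|^\alpha\operatorname{sign}t$, which is in $\Sigma(\alpha,1)$ by concavity of $t^\alpha$. Lemma 4 with $s_0=-a$, $s_1=a$ gives the Hölder condition for $x'$ on $[-a,\infty)$, and by symmetry on $(-\infty,a]$. If $s<-a$ and $t>a$, then $|x'(t)-x'(s)|\le2|x'(a)|=(2a)^\alpha$. So $x$ is admissible in (4).

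Let $f$ be admissible, and let $g$ be its even part. Then $g\in\Sigma(\beta,1)$ and $g'$ is odd, so $g'(t)\ge-\frac12(2t)^\alpha$ for $t\ge0$. Hence $g\ge x>0$ on $[0,a]$. Applying (17) to $z_b$, we obtain

$$\frac12\int x(f-x)=\int_0^\infty x(g-x)\ge\int_0^ax(g-x)+\big(g(a)-x(a)\big)\int_0^\infty z_b\ \ge0 .$$

Thus $\|f\|^2\ge\|x\|^2+\|f-x\|^2$, and $x$ is the unique solution of (4).

The root can be recovered from $x_\beta$. On the first maximal interval of $(0,\infty)$ where $x_\beta'$ increases, $\int_t^\infty x_\beta$ has exactly one zero. This point corresponds to the origin of $\phi$, and there $\gamma=-x_\beta'/x_\beta^{\alpha/\beta}$. So the root is unique.

Finally, by (17),

$$\int_0^\infty x_\beta=a-\frac a{(\beta+1)(1+\varepsilon)}+\frac{x(a)^2}{2|x'(a)|}=\frac a{1+\varepsilon}\Big(\frac\beta{\beta+1}+\varepsilon+\frac{\varepsilon^2}{2\beta}\Big),$$

and identity (5) gives (19). □

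**Corollary 1.** *For $1<\beta\le2$ we have $0<\varepsilon\le2^{1-1/\alpha}$ and $N_\beta^0<N_\beta\le N_\beta^0\,G(2^{1-1/\alpha})$.*

**Proof.** Rescale $z$ so that $z(0)=1$. With $f=z_b$, the inequality in (17) becomes an equality at $b=1$. Differentiating there gives $(\beta+\frac12)\int z^2=\beta\int z$. Hence

$$\int_0^\infty z^2=\frac{\beta\,\kappa^{\alpha/\beta}}{2\beta+1}. \tag{20}$$

By (17), $z$ has the least norm among functions of $\Sigma(\beta,1)$ on $[0,\infty)$ that equal 1 at zero. The competitor $(\beta^{1/\beta}-t)_+^\beta/\beta$ has squared norm $\beta^{1/\beta}/(2\beta+1)$, so $\beta\kappa\le1$. It remains to note that $G$ increases: with $r=1+1/\beta\in(1,2)$,
$$G'(\varepsilon)=r(r-1)(1-r/2)\,\varepsilon^2(1+\varepsilon)^{-r-1}.\qquad\square$$

**Remark 1.** The same arc solves the problem for estimating the derivative, in which $x(0)=1$ in (4) is replaced by $x'(0)=1$. The solution is odd. It equals $t-t^\beta/\beta$ from 0 to the root in $(1,\beta^{1/\alpha})$ of $t-t^\beta/\beta=\kappa(t^\alpha-1)^{\beta/\alpha}$, and continues with a rescaled copy of $z$. The proof above applies to the odd part $g$ of a competitor, since $g'(t)\ge1-t^\alpha$.

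### The case $\beta\to\infty$

Four more lemmas are needed. Limits are taken over real $\beta$, and all estimates are uniform in $\alpha\in(0,1]$. The constant $c_\alpha$ lies between two positive absolute constants. It is the sharp bound for the first Fourier coefficient of a periodic function in $\Sigma(\alpha,1)$, which goes back to Lebesgue (1910).

**Lemma 6.** *The function $k$ is real and smooth, and has the following properties.*

*(i) For $0<\eta<1$, $k$ and its derivatives are $O(e^{-(1-\eta)s})$ as $s\to\infty$. The function $1-k$ and its derivatives are $O(e^{3s/2})$ as $s\to-\infty$.*

*(ii) $\sup_\tau|(e^{(1-\eta)s}k)^\vee(\tau)|\le\pi/e+o(1)$ as $\eta\downarrow0$, and $\|\mu^\vee\|_1=e$.*

*(iii) $\int(k-1_{s<0})\,ds=0$ and $\int(k^2-1_{s<0})\,ds=-1/2$.*

*(iv) $\hat X_\beta(\omega)=\pi\,[\,k(\beta(\omega-1))+k(-\beta(\omega+1))-1\,]$.*

**Proof.** In the strip $-1<\operatorname{Im}\zeta<3$ the only singularity of $U'/U$ is a simple pole at $i$ with residue $-1$. So $U$ is meromorphic there, with a single simple pole at $i$. Moreover,

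$$\frac\partial{\partial y}\log|U(\tau+iy)|=1-\frac\pi2\cdot\frac{\tau\sinh\pi\tau-y\sin\pi y}{\cosh\pi\tau+\cos\pi y}. \tag{21}$$

Since $|U|=\pi/e$ on the real line, $|U(\tau+iy)|=O(e^{-\pi y|\tau|/2})$ for $|\tau|\ge1$ and $0\le y<3$. Also $\sup_\tau|U(\tau+i\eta)|\le\pi/e+o(1)$ as $\eta\downarrow0$.

We claim that

$$U(\tau+i)=\frac{\pi e^{i\vartheta(\tau)}}{2i\sinh(\pi\tau/2)},\qquad U(\tau+2i)=-\frac{e^2\,U(\tau)}{4\cosh^2(\pi\tau/2)}. \tag{22}$$

In each formula the logarithmic derivatives of the two sides agree, so only the constants need checking. For $0<y<1$, integration by parts in (13) gives

$$U(iy)=\pi e^{y-1}\Big(\cos\frac{\pi y}2\Big)^{-y}\exp\int_0^y\log\cos\frac{\pi v}2\,dv .$$

The integral tends to $-\log2$ as $y\uparrow1$, so $(1-y)U(iy)\to1$. This fixes the first constant. Since $\vartheta$ is odd, the first formula implies $U(i+\tau)U(i-\tau)=\pi^2/(4\sinh^2(\pi\tau/2))$. Continuing to $\tau=i$ gives $U(2i)U(0)=-\pi^2/4$, which fixes the second.

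The symmetry $U(-\bar\zeta)=\overline{U(\zeta)}$ makes $k$ real. Move the contour in (14) to $\operatorname{Im}\zeta=\eta$. Crossing the pole contributes 1, so

$$U(\tau+i\eta)=\begin{cases}(e^{(1-\eta)s}k)^\vee(\tau),&0<\eta<1,\\[2pt](e^{(1-\eta)s}(k-1))^\vee(\tau),&1<\eta<3.\end{cases} \tag{23}$$

Differentiation under the shifted integrals gives (i). By (22) and (23), $\mu^\vee=e^2U/(4\cosh^2(\pi\tau/2))$, and (ii) follows.

For $0<y<1$, $\int(k-1_{s<0})e^{(1-y)s}ds=U(iy)-1/(1-y)$. This tends to 0 as $y\uparrow1$, because $U(i+\tau)=1/(i\tau)+O(\tau)$. By Parseval's formula and (23),

$$\int k(1-k)\,ds=-\lim_{\eta\downarrow0}\frac1{2\pi}\int\overline{U(\tau+i\eta)}\,U(\tau+2i-i\eta)\,d\tau=\frac1{2\pi}\cdot\frac\pi e\,\|\mu^\vee\|_1=\frac12 .$$

These two identities give (iii).

Finally, $(k')^\vee(\tau)=-i\tau U(\tau+i)$. Integration by parts shows that the right-hand side of (iv) has inverse Fourier transform $-t^{-1}\operatorname{Im}[e^{it}(k')^\vee(t/\beta)]$. By (22), this is $X_\beta(t)$. □

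For an absolutely continuous $R$ with $(1+|t|)(|R|+|R'|)$ integrable, define the seminorm

$$\nu(R)=\sup_{y\in\Sigma(\alpha,1)}\Big|\int R'y\Big|.$$

**Lemma 7.** *Let $R_\beta(t)=\beta^{-1}\operatorname{Re}[e^{i(t+\theta_\beta)}A_\beta(t/\beta)]$ be such functions, with $\theta_\beta$ real. If $A_\beta\to A$ in $L_1$ and $\|A_\beta'\|_1=O(1)$, then $\nu(R_\beta)\le\frac12c_\alpha\|A\|_1+o(1)$.*

**Proof.** For $y\in\Sigma(\alpha,1)$, the average $y_0(t)=\int_0^1y(t+s)ds$ satisfies $|y_0'|\le1$ and $|y-y_0|\le1$. Hence

$$\nu(R)\le\|R\|_1+\|R'\|_1. \tag{24}$$

So changing the envelope $A_\beta$ by $\Delta$ changes $\nu$ by at most $2\|\Delta\|_1+\|\Delta'\|_1/\beta$.

The function $A$ can be approximated in $L_1$ by finite sums $\sum e^{i\theta_j}a_j$, where the $a_j\ge0$ are smooth and have disjoint compact supports. It therefore suffices to treat $R(t)=\beta^{-1}a(t/\beta)\cos(t+\theta)$ for one such function $a$, uniformly in $\theta$.

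Between consecutive zeros of the cosine, replace $a(t/\beta)$ by its value at the midpoint $t_j$. The new function is absolutely continuous, and by (24) this changes $\nu$ by $O(1/\beta)$. On each of these intervals,

$$\Big|\int_{-\pi/2}^{\pi/2}y(t_j+t)\sin t\,dt\Big|\le\int_0^{\pi/2}(2t)^\alpha\sin t\,dt=\frac{\pi c_\alpha}2 .$$

Summing gives the bound $\frac12c_\alpha\cdot\frac\pi\beta\sum_ja(t_j/\beta)=\frac12c_\alpha\int a+o(1)$. □

**Lemma 8.** *Let $\bar K_\beta$ be the kernel with Fourier transform $k(\beta\log|\omega|)$. Then*

$$B_\beta(\bar K_\beta)\le\frac{e\,c_\alpha}{2\pi}+o(1),\qquad V(\bar K_\beta)=\frac1\pi\Big(1-\frac{1+o(1)}{2\beta}\Big).$$

**Proof.** We have $\pi V(\bar K_\beta)=1+\beta^{-1}\int(k^2-1_{s<0})e^{s/\beta}ds$, so the second assertion follows from Lemma 6.

Let $\beta\ge12$. By Lemma 6(i), $k(\beta\log|\omega|)$ has $m+5$ continuous integrable derivatives and equals $1+O(|\omega|^{3\beta/2})$ near zero. So $\bar K_\beta(t)=O(|t|^{-m-5})$, and the moments of $\bar K_\beta-\delta_0$ of orders $0,\dots,m$ vanish. Let $R$ be the $(m+1)$-fold antiderivative of $\bar K_\beta-\delta_0$ that vanishes at $\pm\infty$. Integrating by parts $m$ times gives $B_\beta(\bar K_\beta)=\nu(R)$.

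For $\omega>0$ we have $\hat R(\omega)=-i^{-m-1}\omega^{\alpha-1}\mu(\beta\log\omega)$. The substitution $\omega=1+s/\beta$ shows that $\pi R$ has the form in Lemma 7, with $A_\beta=\mu_\beta^\vee$ and

$$\mu_\beta(s)=(1+s/\beta)^{\alpha-1}\mu\big(\beta\log(1+s/\beta)\big)\,1_{s>-\beta}.$$

Since $|\mu|+|\mu'|=O(e^{-|s|/2})$, the sum $|\mu_\beta|+|\mu_\beta'|$ is uniformly $O((1+s/8)^{-4})$ for $s>0$ and $O(e^{s/4})$ for $s<0$. Now use dominated convergence and the inequality $\|g^\vee\|_1\le\mathrm{const}\cdot(\|g\|+\|g'\|)$. They give $A_\beta\to\mu^\vee$ in $L_1$ and $\|A_\beta'\|_1=O(1)$. Lemmas 7 and 6(ii) complete the proof. □

**Lemma 9.** *There are functions $f_\beta\in\Sigma(\beta,L_\beta)$, with $L_\beta=(1+o(1))/(e\beta c_\alpha)$, such that $\Delta(\omega)=\hat f_\beta(\omega)-k(\beta(|\omega|-1))$ satisfies*

$$\|\Delta\|_1+\|\Delta\|^2=o(1/\beta).$$

**Proof.** Fix a small $\delta>0$. By a diagonal argument, it suffices to obtain, for all large $\beta$, the bounds $L_\beta\le(1+O(\delta))/(e\beta c_\alpha)$ and $\|\Delta\|_1+\|\Delta\|^2=O(\delta/\beta)$, with absolute constants.

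*Step 1: the main term.* Put $k_\eta(s)=k(s)e^{-\eta\max(s,0)}$ and $W=(e^sk_\eta)^\vee$. As $\eta\downarrow0$, $e^sk_\eta-e^{(1-\eta)s}k\to0$ in $L_1$. By Lemma 6 we can therefore fix $\eta$ such that

$$\|k_\eta-k\|_1+\|k_\eta-k\|^2\le\delta,\qquad |W|\le M:=(1+\delta)\pi/e .$$

The function $W$ is continuous and vanishes at infinity.

Define $f_0$ by $\hat f_0(\omega)=k_\eta(\beta(|\omega|-1))$. With $\theta=(m+1)\pi/2$,

$$f_0^{(m)}(t)=\frac1{\pi\beta}\operatorname{Im}\big[e^{i(t+\theta)}W_\beta(t/\beta)\big],\qquad W_\beta=\big((1+s/\beta)_+^m\,k_\eta\big)^\vee. \tag{25}$$

By dominated convergence, $W_\beta\to W$ uniformly, and $W_\beta'$ is uniformly bounded.

*Step 2: higher harmonics.* We now add terms that lower the Hölder constant but almost vanish after $m$ integrations. Let $Y(t)=\frac12|2t|^\alpha\operatorname{sign}t$ for $|t|\le\pi/2$, and extend it by $Y(t)=Y(\arcsin\sin t)$. Then $Y\in\Sigma(\alpha,1)$ and $|Y|\le\pi^\alpha/2$. Its Fejér mean $Y_J(t)=\sum_{j=1}^Jd_j\sin jt$ has the same two properties. Here $|d_j|\le\pi$ and $d_1=c_\alpha J/(J+1)$. Fix $J\ge1/\delta$.

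Write $W/M=\rho e^{i\psi}$ with $0\le\rho\le1$. Each $\rho e^{ij\psi}$ is continuous and vanishes at infinity. Put $E_1=W_\beta/M$. For $2\le j\le J$ choose $E_j=e_j^\vee$, with $e_j\in C_c^\infty$ independent of $\beta$, so that for large $\beta$

$$\sum_{j=1}^Jj\,\|E_j-\rho e^{ij\psi}\|_\infty\le\delta .$$

Let $y(t)=\operatorname{Im}\sum_{j=1}^Jd_je^{ij(t+\theta)}E_j(t/\beta)$. Compare $y$ with $\rho\,Y_J(\cdot+\theta+\psi)$, where $\rho$ and $\psi$ are frozen at $t/\beta$. This gives

$$|y(t)|\le\frac{\pi^\alpha}2+\pi\delta,\qquad|y(t')-y(t)|\le|t'-t|^\alpha+\big(\pi\delta+O(1/\beta)\big)|t'-t|.$$

Use the first bound when $|t'-t|\ge\pi$ and the second otherwise. We get $y\in\Sigma(\alpha,1+O(\delta))$ for large $\beta$.

*Step 3: integration.* Put $L=M/(\pi\beta d_1)=(1+O(\delta))/(e\beta c_\alpha)$. By (25), the term of $Ly$ with $j=1$ is $f_0^{(m)}$. For large $\beta$, the Fourier transform of the remaining terms is smooth, uniformly bounded, and supported in $3/2\le|\omega|\le J+1$. Dividing it by $(i\omega)^m$ defines a real function $f_1$ with $|\hat f_1|=O((2/3)^m)$. Then $f_\beta=f_0+f_1$ satisfies $f_\beta^{(m)}=Ly$ and has the required properties. □

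**Theorem 2.** *As $\beta\to\infty$,*

$$N_\beta^{\,\beta}\sim\frac{\pi^{\beta+1}}{e^{3/2}c_\alpha\beta},\qquad D_\beta^*\sim D_\beta(\bar K_\beta)\sim\frac{\sqrt e\,c_\alpha}{2\pi^{\beta+1}}. \tag{26}$$

*Moreover, with $b_\beta=(e\beta c_\alpha/\pi)^{1/\beta}$ and $X_\beta$ given by (7),*

$$\beta\int\big[x_\beta(t)-X_\beta(b_\beta t)\big]^2dt\to0. \tag{27}$$

**Proof.** By Lemmas 9 and 6(iii),

$$f_\beta(0)=\frac{1+o(1/\beta)}\pi,\qquad\|f_\beta\|^2=\frac1\pi\Big(1-\frac{1+o(1)}{2\beta}\Big).$$

Put $b=(f_\beta(0)/L_\beta)^{1/\beta}=b_\beta(1+o(1/\beta))$. The function $x(t)=f_\beta(bt)/f_\beta(0)$ is admissible in (4), so

$$N_\beta^{\,\beta}\le\|x\|^{2\beta}=\frac{L_\beta\|f_\beta\|^{2\beta}}{f_\beta(0)^{2\beta+1}}\sim\frac{\pi^{\beta+1}}{e^{3/2}c_\alpha\beta}.$$

In the other direction, (8) and Lemma 8 give

$$\frac{1+o(1)}{2e\beta N_\beta^{\,\beta}}=D_\beta^*\le D_\beta(\bar K_\beta)\le(1+o(1))\frac{\sqrt e\,c_\alpha}{2\pi^{\beta+1}}.$$

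The two bounds on $N_\beta^{\,\beta}$ match, which proves (26).

It also follows that $\|x\|^{2\beta}\sim N_\beta^{\,\beta}$, so $\|x\|^2-N_\beta=o(1/\beta)$. By (9), $\|x-x_\beta\|=o(\beta^{-1/2})$. By Lemmas 9 and 6(iv), $\|\pi f_\beta-X_\beta\|=o(\beta^{-1/2})$, and hence $\|x-X_\beta(b\,\cdot)\|=o(\beta^{-1/2})$.

Lemma 6(iv) also gives $\|tX_\beta'\|=O(\beta^{1/2})$. Replacing $b$ by $b_\beta$ therefore changes $X_\beta(b\,\cdot)$ by $o(\beta^{-1/2})$ in norm. This proves (27). □

**Remark 2.** Relation (27) says that $\beta x_\beta(\beta\tau)-\beta X_\beta(b_\beta\beta\tau)\to0$ in $L_2(d\tau)$. The second term has amplitude of order one. So (27) identifies both the hyperbolic envelope and the phase $\vartheta$.

## 4. Some examples

**(E1) Fuller's solution.** For $\beta=2$, uniqueness shows that (18) is Fuller's spline. In the notation of Leonov (1999), with $q\approx0.0586$, we have $\lambda=\sqrt q$ and $\varepsilon=(1-q)/(1+q)$. Then (19) gives the known value $N_2\approx1.528$, and (20) gives Gao's half-line value $0.2667$.

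For integer $\beta$ we have $c_1=4/\pi$, so (26) reads $D_\beta^*\sim2\sqrt e/\pi^{\beta+2}$. Already at $\beta=2$ this expression equals $0.0339$, against the exact $0.0351$.

**(E2) A non-negative kernel.** Let $1<\beta\le2$ and $K(t)=\frac{\beta+1}{2\beta}(1-|t|^\beta)_+$. By the even-part argument in Theorem 1, its largest bias is attained at $2^{\beta-2}|t|^\beta/\beta$. Thus

$$B_\beta(K)=\frac{2^{\beta-2}}{\beta(2\beta+1)},\qquad V(K)=\frac{\beta+1}{2\beta+1},\qquad\frac{D_\beta^*}{D_\beta(K)}=G(\varepsilon)^{-\beta}.$$

Table 1 lists the bounds from Corollary 1, which require no numerical solution of (10).

**Table 1.** Bounds for the constant and for the efficiency of kernel (E2)

| $\beta$ | $N_\beta\ge$ | $N_\beta\le$ | $D_\beta^*/D_\beta(K)\ge$ |
|---|---|---|---|
| 1.25 | 1.4380 | 1.4382 | 0.9999 |
| 1.50 | 1.4858 | 1.4910 | 0.9949 |
| 1.75 | 1.5047 | 1.5201 | 0.9824 |
| 2.00 | 1.5084 | 1.5334 | 0.9678 |

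**(E3) The smoothing spline kernel.** The kernel of Silverman (1984) has Fourier transform $1/(1+|\omega|^{2\beta})$. Its profile is $1/(1+e^{2s})$, which corresponds to dropping the phase $\vartheta$ from (7). For this profile $\|\mu^\vee\|_1=\pi$, and Lemma 6(i), (iii) still hold. The proof of Lemma 8 then gives $D_\beta(K)\le(\pi/e+o(1))D_\beta^*$. So the ratio of its risk to the optimal one tends to 1.

**(E4) Local polynomials.** Let $\beta$ be an even integer. Let $K$ be the equivalent kernel of the local polynomial fit of degree $\beta-1$ with weight $(1-t^2)_+^j$, for a fixed $j\ge0$. The cases $j=0$ and $j=1$ are the minimum variance and the optimal kernels of Gasser et al. (1985).

Let $Q_\beta$ be the monic orthogonal polynomial of degree $\beta$ for this weight. Then $\int KQ_\beta=0$, so $B_\beta(K)\ge|Q_\beta(0)|/\beta!$, and $|Q_\beta(0)|^{1/\beta}\to1/2$. Also, $V(K)$ is at least the minimum variance $\beta^2P_\beta(0)^2/2\sim\beta/\pi$, where $P_\beta$ is the Legendre polynomial. Hence, by (26),

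$$\liminf_{\beta\to\infty}\big(D_\beta(K)/D_\beta^*\big)^{2/(2\beta+1)}\ge e/2 .$$

The near-optimality of the classical kernels, which Leonov (1999) observed for $\beta=2$, therefore fails at high orders. In the limit their risk exceeds the optimal one by more than 35 percent.
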